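# From Listed Groups to Discovered Groups: How Many Reports Does It Take to Identify a Systemic Harm?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the people harmed by a system could be any one of an enormous number of overlapping groups, how many reports are needed before a harmed group can be named? We study this question in the reporting database model of Dai, Gradu, Raji and Recht, whose tests monitor a fixed list of groups and pay a Bonferroni correction for its length. We show that, for every family of groups, the answer can be computed from the reference population alone. Let $s(m)$ be the expected largest share that any group receives in a random sample of $m$ members of that population. If some group supplies a share $\epsilon$ of the reports, then $n$ reports suffice to name a set whose share exceeds $\beta$ times its population share by about $\epsilon-\beta s(\beta n)$. This holds for every distribution of reports, even when uniform convergence over the family fails. Conversely, for every family, no procedure does essentially better than the same formula with $n$ multiplied by $O(\sqrt{\ln(1/\epsilon)})$, and this factor cannot be reduced. We give an anytime-valid audit that attains the bound, and we determine the exact minimax regret when reports are dependent or adversarial.

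## 1 Introduction

A person who reports a bad experience rarely knows who else has had it. If the administrator of the database does not know either, can the reports themselves reveal who is being harmed?

Dai et al. (2025) made this a statistical question. A group is overrepresented when its share of the reports is more than $\beta$ times its share of the population, where $\beta$ allows for differences in willingness to report. They run one sequential test for each group in a list $\mathcal G$, and the resulting stopping time grows with $\ln|\mathcal G|$. They ask for methods that develop hypotheses as reports arrive, and for guarantees that exploit the relationships among groups.

There are two familiar responses. The first replaces $\ln|\mathcal G|$ by a complexity measure that ensures uniform convergence. But convergence is then needed under the distribution of the *reports*, which is unknown and may be concentrated on very unusual people. The second simulates the reference population to learn how large the top group's count can be by chance. This gives a valid alarm that something is wrong. It does not show that the top group, or any other particular group, is overrepresented.

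We show that the quantity computed in the second approach also governs the harder task of naming a group. Write $s(m)$ for the expected largest share of a group among $m$ reference draws. If some group supplies a share $\epsilon$ of the reports, the largest overrepresentation that can be guaranteed from $n$ reports is approximately

$$\big(\epsilon-\beta s(m)\big)_+\qquad\text{for some } m \text{ between }\beta n\text{ and }O\big(n\sqrt{\ln(1/\epsilon)}\big).$$

Theorem 2.3 makes this precise. Both directions hold separately for each family and each reference population.

The rule that attains the bound is short (Section 3). Fill a table with reference draws and replace them, one at a time, by real reports. At each step, record the union of all groups with the highest count. The people who appear often in these unions form an overrepresented set. In Section 4 we turn this rule into an anytime-valid audit and give the matching lower bound, which is the main technical argument. Section 5 computes the bounds for several families.

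### 1.1 Related work & application context

**Auditing many groups.** Besides Dai et al. (2025), sequential audits have been developed by Chugg et al. (2023) and by Zhou et al. (2026), whose auditor chooses which subgroups to sample. Cherian and Candès (2024) use the bootstrap to treat many groups in a batch. These three works observe outcomes of sampled individuals. We observe only the features of those who report.

**Finding overrepresented sets.** Our objective is the excess mass studied by Polonik (1995). It is closely related to minimum volume sets (Scott and Nowak, 2006) and to novelty detection (Blanchard et al., 2010). Those analyses control deviations over the family under the distribution of the observed data. Calibrating a maximum by simulation under the null is standard for scan statistics (Kulldorff, 1997). To our knowledge, it was not known that this null quantity suffices to find a set.

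**Characterizations for a fixed reference.** The closest results concern testing. Gollakota et al. (2023) characterize testable learning by Rademacher complexity under the reference distribution. Bun et al. (2026) do the same for identity testing against a family of distinguishers. Both characterizations have a quadratic gap. Their hard instances are supported on a reference sample, and they are analyzed up to the first repeated observation. We borrow this starting point. Our instances must stay hard for a nearly linear number of observations, long after repetitions begin.

**Online learning.** Our replacement rule is a hybrid argument (Yao, 1982). It also resembles random playout (Cover, 1965; Rakhlin et al., 2012) and the use of synthetic reference samples in smoothed online learning (Block et al., 2022; Haghtalab et al., 2022). Smoothed learning assumes that the data have bounded density with respect to the reference. For us that condition is the null hypothesis, and the guarantees are needed when it fails. Goel et al. (2023) use a known distribution to tolerate adversarial examples for realizable classes of finite VC dimension. We need neither restriction.

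## 2 Model, Notation, and Preliminaries

**Subgroup definitions.** Each individual has a *type* in a finite feature space $\mathcal X$. None of our general bounds depends on $|\mathcal X|$. The family $\mathcal G$ is any collection of subsets of $\mathcal X$ with at least one nonempty member. For a measure $\nu$ and a function $h$ we write $\nu(h)=\sum_x\nu(x)h(x)$, and we identify sets with their indicators.

**Reference population.** Since we name groups that were not listed, we need more than the listed base rates.

**Assumption 2.1 (Reference population).** The distribution $\mu^0$ of types in the population is known and has full support.

**Probabilistic model of reporting.** Unless stated otherwise, reports $X_1,X_2,\dots$ are i.i.d. from an arbitrary unknown distribution $\mu$. Fix $\beta\ge1$. The *excess* of $h:\mathcal X\to[0,1]$ is

$$\Delta(h):=\mu(h)-\beta\mu^0(h).$$

A set $H$ is overrepresented when $\Delta(H)>0$. The *level sets* of $h$ are the sets $\{h>y\}$ for $y\in[0,1)$. Since $h=\int_0^1\mathbf 1[h>y]\,dy$, the level set at a uniformly random height has expected excess $\Delta(h)$.

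Excess is linked to harm as in Dai et al. (2025, Section 3.1). Suppose that each type's report-to-incidence ratio is at most $b$ times that of the population. The same then holds for every set of types, so every overrepresented set has relative risk at least $\beta/b$.

**Definition 2.2 (Chance share).** Let $\hat\mu^0_m$ be the empirical distribution of $m$ independent draws from $\mu^0$. Define

$$s(m):=\mathbb E\max_{G\in\mathcal G}\hat\mu^0_m(G),\qquad r(m):=\mathbb E\max_{G\in\mathcal G}\big(\hat\mu^0_m(G)-\mu^0(G)\big).$$

Non-integer arguments are rounded up.

The function $s$ is nonincreasing, because an empirical distribution is the average of its leave-one-out versions. It can be estimated by simulation before any report arrives. The reader may think of $\mathcal G$ as the groups of population share at most $v$; different sizes are combined in Section 4.1.

The best excess that can be guaranteed from $n$ reports is

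$$D_n(\epsilon):=\sup_{H}\ \inf_{\mu:\ \max_G\mu(G)\ge\epsilon}\ \mathbb E\,\Delta\big(H(X_1,\dots,X_n)\big),$$

where the supremum is over all randomized rules that output a subset of $\mathcal X$.

**Theorem 2.3 (Main theorem).** For every $\beta>1$ and $\eta\in(0,1)$ there is a constant $C=C(\beta,\eta)$ such that, for all $\mathcal X,\mu^0,\mathcal G$, all $\epsilon\in(0,1/2]$ and all $n\ge1/\epsilon$,

$$\big(\epsilon-\beta s(\beta n)\big)_+-\frac{2\epsilon}{\sqrt n}\ \le\ D_n(\epsilon)\ \le\ \Big(\epsilon-\beta s\big(Cn\sqrt{\ln(1/\epsilon)}\big)\Big)_++\eta\epsilon .$$

For $\eta<1/16$, the statement becomes false if $\sqrt{\ln(1/\epsilon)}$ is replaced by any function of smaller order as $\epsilon\to0$.

The three assertions follow from Proposition 3.2, Theorem 4.3 and Proposition 4.4.

## 3 Proposing Groups by Replacing Reference Draws with Reports

### 3.1 The replacement rule

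A *table* is a list whose entries are types or blanks $\bot$. For a table $S$, let $S(G)$ count the entries in $G$. Given a penalty $c:\mathcal G\to\mathbb R$, which is zero unless stated otherwise, put

$$\Phi(S):=\max_{G\in\mathcal G}\big(S(G)-c(G)\big).$$

The rule takes $n$ reports and an integer $m\ge n$. It draws $Z=(Z_1,\dots,Z_m)$ i.i.d. from $\mu^0$, and for $k=1,\dots,m$ it does the following.

1. Form $S_k=(W_1,\dots,W_{k-1},Z_{k+1},\dots,Z_m)$ and define $h_k(x):=\Phi(S_k,x)-\Phi(S_k)$, the increase caused by appending $x$.
2. Toss a coin with heads probability $n/m$. If it lands heads and an unused report remains, let $W_k$ be the next report. Otherwise let $W_k=\bot$.

The output is $\bar h=\frac1m\sum_kh_k$. Each $h_k$ takes values in $[0,1]$, and $h_k(\bot)=0$. When $c=0$, $h_k$ is the indicator of the union of all groups with the highest count in $S_k$. Evaluating $\bar h$ at a point takes $2m$ maximizations over $\mathcal G$.

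**Lemma 3.1.** For every realization,

$$\sum_{k=1}^mh_k(W_k)-\sum_{k=1}^mh_k(Z_k)=\Phi(W)-\Phi(Z).\tag{1}$$

Moreover:

- **(F)** Given $Z$ and $W_1,\dots,W_{k-1}$, the mean of $h_k(W_k)$ is at most $\frac nm\mu(h_k)$.
- **(B)** Given $W$ and $Z_{k+1},\dots,Z_m$, the mean of $h_k(Z_k)$ is $\mu^0(h_k)$. This also holds when the reports are an arbitrary fixed sequence.

*Proof.* The difference $h_k(W_k)-h_k(Z_k)$ is the change in $\Phi$ when entry $k$ is switched from $Z_k$ to $W_k$, so the sum telescopes. Under either conditioning $h_k$ is determined. In (F), $W_k$ is a fresh report with probability at most $n/m$ and is otherwise blank. In (B), $Z_k$ is independent of the conditioning variables. ∎

The first sum in (1) can thus be analyzed forward in $k$, and the second backward. Reports enter the right side only through $\Phi(W)$, which we need to bound from *below*. A single group is enough for that, so no uniform convergence under $\mu$ is required.

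**Proposition 3.2.** Let $m=\lceil\beta n\rceil$. If $\mu(G)\ge\epsilon$ for some $G\in\mathcal G$, then

$$\mathbb E\,\Delta(\bar h)\ge\Big(1-\frac1{2\sqrt n}\Big)\epsilon-\Big(\beta+\frac1n\Big)s(\beta n).$$

*Proof.* The number $B$ of heads has mean $n$ and variance at most $n$, so

$$\mathbb E(n-B)_+=\tfrac12\mathbb E|B-n|\le\tfrac12\sqrt n.\tag{2}$$

By Lemma 3.1,

$$n\,\mathbb E\Delta(\bar h)\ge\mathbb E\big[n\mu(\bar h)-m\mu^0(\bar h)\big]\ge\mathbb E\,W(G)-\mathbb E\,\Phi(Z)\ge\epsilon\big(n-\tfrac12\sqrt n\big)-m\,s(m).\qquad∎$$

This gives the first inequality of Theorem 2.3: output a random level set of $\bar h$ if $\beta s(\beta n)<\epsilon$, and the empty set otherwise.

The rule needs only samples from $\mu^0$. It therefore has a consequence for agnostic classification, where it shows that the complexity of just one of the two classes matters.

**Corollary 3.3.** Let positive examples follow $\mu$ and negative examples follow $\mu^0$, both unknown. From $n$ positive and $2n$ negative examples one can construct a classifier whose expected sum of false positive and false negative rates exceeds the best in $\mathcal G$ by at most

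$$2\,\mathbb E\max_{G\in\mathcal G}\frac1n\sum_{i=1}^n\sigma_i\mathbf 1[Z_i\in G],$$

where $Z_i\sim\mu^0$ and the $\sigma_i$ are independent random signs.

*Proof.* Take $m=n$ and $c(G)=Z'(G)$, where $Z,Z'$ are the two halves of the negative sample. Lemma 3.1, applied conditionally on $Z'$, gives

$$\mathbb E(\mu-\mu^0)(\bar h)\ge\max_G(\mu-\mu^0)(G)-\tfrac1n\mathbb E\max_G\big(Z(G)-Z'(G)\big).$$

Symmetrize the last term and output a random level set. The error rates of a set $H$ sum to $1-(\mu-\mu^0)(H)$. ∎

### 3.2 Dependent and adversarial reports

Publicity and organizing make reports dependent. Call a random stream *$\beta$-null* if the conditional law of each report, given the earlier ones, is at most $\beta\mu^0$ pointwise. An *online rule* chooses $g_t:\mathcal X\to[0,1]$ before seeing report $x_t$. Its *gain* is

$$\sum_{t=1}^n\big(g_t(x_t)-\beta\mu^0(g_t)\big).$$

Say that $F:\mathcal X^n\to\mathbb R$ has *unit sensitivity* if changing one report changes $F$ by at most 1. Let $V_\beta(F)$ be the supremum of $\mathbb EF$ over $\beta$-null streams. The main example is the gain of the best group in hindsight,

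$$F_{\mathcal G}(x):=\max_{G\in\mathcal G}\sum_{t=1}^n\big(\mathbf 1[x_t\in G]-\beta\mu^0(G)\big).$$

**Theorem 3.4 (Exact regret).** Let $F$ have unit sensitivity.

1. Some online rule has gain at least $F(x)-V_\beta(F)$ on every sequence $x$.
2. No randomized rule achieves this in expectation with a smaller constant than $V_\beta(F)$.
3. With $m=\lceil\beta n\rceil$, we have $V_\beta(F_{\mathcal G})\le m\,r(m)+\frac12\sqrt n+1$.

The first two parts use the backward induction familiar from game-theoretic probability (Shafer and Vovk, 2001). The third shows that regret against an unrestricted adversary is controlled by an i.i.d. sample from the reference population.

*Proof.* For a measure $\omega$, a function $f$ and $0<w\le\omega(\mathcal X)$, placing mass greedily on the largest values of $f$ shows that

$$\max\{\xi(f):0\le\xi\le\omega,\ \xi(\mathcal X)=w\}=w\tau+\omega\big((f-\tau)_+\big)\quad\text{for some }\tau\in[\min f,\max f].\tag{3}$$

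Put $V_n=F$. Define $V_{t-1}(x_{<t})$ as the maximum of $\nu(V_t(x_{<t},\cdot))$ over distributions $\nu\le\beta\mu^0$. By induction, each $V_t$ has unit sensitivity and $V_0=V_\beta(F)$.

Apply (3) with $f=V_t(x_{<t},\cdot)$, $\omega=\beta\mu^0$ and $w=1$. Set $g_t=(f-\tau)_+$, which takes values in $[0,1]$. Then

$$V_t-V_{t-1}=f(x_t)-\tau-\beta\mu^0(g_t)\le g_t(x_t)-\beta\mu^0(g_t).$$

Summing proves part 1. Part 2 holds because every rule has nonpositive expected gain on a $\beta$-null stream.

For part 3, fix $x$ and run the replacement rule with $c(G)=\beta n\mu^0(G)$. Let $g_t=h_k$ if the $t$-th head occurs at step $k$, and let $g_t=0$ if there is no $t$-th head. Then $\sum_tg_t(x_t)=\sum_kh_k(W_k)$. Coin $k$ is independent of $h_k$, so (B) gives

$$\beta\,\mathbb E\sum_t\mu^0(g_t)\le\frac{\beta n}m\,\mathbb E\sum_k\mu^0(h_k)\le\mathbb E\sum_kh_k(Z_k).$$

By (1), the expected gain is at least $\mathbb E\Phi(W)-\mathbb E\Phi(Z)$. We have $\mathbb E\Phi(W)\ge F_{\mathcal G}(x)-\frac12\sqrt n$ by (2), and $\mathbb E\Phi(Z)\le m\,r(m)+1$. Now apply part 2. ∎

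## 4 Certifying Groups with a Near-Optimal Number of Reports

An expected excess does not by itself justify action. We want an audit that flags sets over time and attaches a lower confidence bound to each. It is *valid at level $\alpha\in(0,1)$* if, for every $\mu$, the probability of ever flagging a set that is not overrepresented is at most $\alpha$. Proofs for this section are in Appendix A.

### 4.1 An anytime-valid audit

> **Algorithm 1: Proposing and certifying groups**
>
> **Input:** family $\mathcal G$; reference $\mu^0$; level $\alpha$; relative strength $\beta$; slack $\eta\in(0,1]$. Put $A=1+\eta$.
>
> For rounds $j=1,2,\dots$:
>
> 1. Set $n=2^j$, $m=\lceil A^4\beta n\rceil$ and $a=\log_A\big(j(j+1)/\alpha\big)$.
> 2. Run the replacement rule on the next $n$ reports to obtain $\bar h$.
> 3. See $n$ further reports. For each level set $H$ of $\bar h$, let $N(H)$ count those in $H$, and compute
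> $$\hat\Delta(H)=\frac{N(H)-a}{An}-\beta\mu^0(H).$$
> 4. If the largest $\hat\Delta(H)$ is positive, flag that set.

The threshold $a$ contains no correction for the number of groups. It needs none for the number of level sets either, because they are nested.

**Theorem 4.1 (Validity).** For every $\mu$, with probability at least $1-\alpha$, every set $H$ ever flagged by Algorithm 1 satisfies $\Delta(H)>\hat\Delta(H)>0$.

**Theorem 4.2 (Power).** Let $\epsilon=\max_G\mu(G)$.

1. For $\delta\in(0,1)$, a round with parameters $n,a$ flags, with probability at least $1-\delta$, a set with
$$\hat\Delta(H)\ge\epsilon-\beta s(\beta n)-7\eta\epsilon-\frac{a+6\log_A(6/\delta)}n,$$
provided that the right side is positive.
2. Suppose that $\beta s(\beta n_\star)\le(1-9\eta)\epsilon$. Let $T$ be the number of reports until a set with $\hat\Delta(H)\ge\eta\epsilon$ is flagged. Then, with a universal implied constant,
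$$\mathbb E[T]=O\left(n_\star+\frac{\ln(2/\alpha)+\ln\ln(1/(\eta\epsilon))}{\eta^2\epsilon}\right).$$

The algorithm does not need to know $\epsilon$ or $s$. If group sizes vary, run it in parallel on the nontrivial subfamilies $\{G:\mu^0(G)\le A^{-i}\}$, $i\ge0$, at levels $\alpha/((i+1)(i+2))$. A harmed group is then charged only for the chance share of groups at most $A$ times its size, and for an additional $O(\ln(i+2))$ next to $\ln(2/\alpha)$.

### 4.2 A lower bound for every family

The next theorem applies to any procedure, valid or not. The procedure may even return a long list and be credited with its best entry.

**Theorem 4.3 (Optimality).** For every $\beta>1$ and $\eta\in(0,1)$ there is a constant $C$ with the following property. Fix any $\mathcal X,\mu^0,\mathcal G$, any $\epsilon\in(0,1/2]$ and any $n\ge1/\epsilon$. For every randomized procedure that maps $n$ reports to a list $\mathcal L$ of at most $e^{\epsilon n}$ sets, there is a $\mu$ with $\max_G\mu(G)\ge\epsilon$ and

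$$\mathbb E\max_{H\in\mathcal L\cup\{\emptyset\}}\Delta(H)\le\Big(\epsilon-\beta s\big(Cn\sqrt{\ln(1/\epsilon)}\big)\Big)_++\eta\epsilon .$$

When the first term vanishes, Markov's inequality shows that the probability of listing a set with excess at least $\sqrt\eta\,\epsilon$ is at most $\sqrt\eta$.

The hard instance puts harm on the members of a reference sample who happen to lie in its top group. Their reports are mixed with background reports. A moment calculation shows that no procedure can confine the harmed types to a set much smaller than chance would explain. A fixed point argument then removes background from the places where the procedure looks. This second step is what gives the exact coefficient $\beta$.

The factor $\sqrt{\ln(1/\epsilon)}$ comes from types that report twice, which stand out from the background. Some families allow a procedure to exploit this.

**Proposition 4.4.** For each $\beta>1$ there are a constant $c_0>0$ and instances with $\epsilon\to0$ and $n\ge1/\epsilon$ in which

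$$\beta s\big(c_0n\sqrt{\ln(1/\epsilon)}\big)\ge\epsilon\qquad\text{and}\qquad D_n(\epsilon)\ge\epsilon/16.$$

### 4.3 From alarms to groups

Dai et al. (2025) set aside global tests because they give no guarantee about any particular group. Theorem 3.4 removes this objection for every global test that remains valid under dependent reporting.

**Theorem 4.5.** Let $A=1+\eta\in(1,2]$. Suppose that a test on $n$ reports raises an alarm with probability at most $1/4$ on every $A^3\beta$-null stream. Then there is an audit, valid at level $\alpha$, that reads $O(n\ln(2/\alpha)/\eta)$ reports and has the following guarantee. For every $\mu$ under which the test raises an alarm with probability at least $3/4$, the audit flags a set with probability at least $0.9$.

## 5 Examples

In this section $\eta$ is a small fixed constant. Write $T_0=(\ln(2/\alpha)+\ln\ln(e/\epsilon))/\epsilon$ for the cost of certification.

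**Short lists.** If all groups have $\mu^0(G)\le v$, then (5) below gives

$$A^{ms(m)}\le\sum_G\mathbb EA^{Z(G)}\le|\mathcal G|A^{Amv}.$$

For $\epsilon\ge2\beta v$, Theorem 4.2 yields $\mathbb ET=O(\ln|\mathcal G|/\epsilon+T_0)$. This recovers the Bonferroni dependence on the list.

**Groups of similar people.** Let $\mu^0$ be uniform on $\{0,1\}^d$, and let $\mathcal G$ consist of the $2^d$ Hamming balls of radius $d/8$. Two reference draws share a ball with probability at most $e^{-d/8}$. The top count $M$ therefore satisfies $\mathbb EM(M-1)\le m^2e^{-d/8}$, so $s(m)\le1/m+e^{-d/16}$.

For $\epsilon\ge2\beta e^{-d/16}$, Algorithm 1 needs $O(T_0)$ reports, whatever the dimension. The betting statistic of Dai et al. (2025) grows by at most $\ln2$ per report and must reach $\ln(2^d/\alpha)$, so it needs more than $d$.

**Adversarial streams.** If $\mathcal G$ has VC dimension $d\ge1$, then $r(m)=O(\sqrt{d/m})$, and Theorem 3.4 gives regret $O(\sqrt{\beta dn})$ on every sequence. For intervals of age or income, this is $O(\sqrt{\beta n})$ however finely the feature is recorded. In ordinary online classification, regret depends on the Littlestone dimension (Alon et al., 2021), which is unbounded for intervals.

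**Why flagged sets must leave the family.** Let $\mu^0$ be uniform, and let $\mathcal G$ contain all sets of at most $\ell$ types inside a region $B$. Take $|B|$ very large. Let $\mu=\epsilon\nu+(1-\epsilon)\mu^0$, where $\nu$ is uniform on $\ell$ independent uniform draws from $B$. Draws that have not produced a report are independent of the output $H$. Hence

$$\mathbb E\nu(H)\le\epsilon n/\ell+\mathbb E|H\cap B|/|B|.$$

If $\mu^0(B)\le\epsilon/(2\beta)$, then $s(m)\le\mu^0(B)$ and Algorithm 1 needs $O(T_0)$ reports. A rule restricted to members of $\mathcal G$ needs $\Omega(\ell/\epsilon)$ reports to obtain excess $\Omega(\epsilon)$, and $\ell$ is arbitrary.

If instead $B=\mathcal X$, every rule needs $\Omega(\ell/\epsilon)$ reports, while $s(m)\le\ell/m+m/|\mathcal X|$. For this family Proposition 3.2 is optimal up to a constant factor in $n$. Together with Proposition 4.4, this shows that both ends of the range in Theorem 2.3 occur.

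## 6 Discussion

An administrator can estimate how many reports an audit will need before collecting any of them, by measuring how concentrated a random sample of the population can look. No assumption on the distribution of reports enters this calculation.

The generality has costs. A flagged set is built from many groups and may be harder to describe than any one of them. Reading its excess as harm requires the bound on reporting behavior to hold for that set. The replacement rule also requires maximization over $\mathcal G$, which can be computationally hard.

Finally, Theorem 2.3 determines the excess to within a fixed fraction of $\epsilon$. For much smaller gaps, Theorem 3.4 is exact for arbitrary streams and gives an upper bound on regret for i.i.d. reports. We do not know whether that upper bound is sharp for every family.

## A Omitted Proofs

### A.1 Concentration tools

Let $M=\max_GZ(G)$ for $m$ reference draws. Deleting one draw lowers $M$ by at most 1, and only draws in a fixed top group can lower it. So these decrements sum to at most $M$. The inequality of Boucheron et al. (2000) for such self-bounding functions states that

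$$\mathbb Ee^{\theta M}\le\exp\big((e^\theta-1)\mathbb EM\big)\quad\text{for all real }\theta.\tag{4}$$

Expanding at $\theta=0$ gives $\operatorname{Var}M\le\mathbb EM$.

**Lemma A.1.** Let $A>1$ and $b>0$. Let $U_1,\dots,U_m\in[0,1]$ be adapted to a filtration, with conditional means $p_1,\dots,p_m$. Each of the following events has probability at most $A^{-b}$:

$$\sum_kU_k\ge A\sum_kp_k+b,\qquad\sum_kU_k\le\frac1A\sum_kp_k-b,\qquad M\ge A\,\mathbb EM+b.$$

*Proof.* We have $\ln A\le A-1\le A\ln A$. By convexity, a variable $U\in[0,1]$ with mean $p$ satisfies

$$\mathbb EA^U\le e^{(A-1)p}\le A^{Ap},\qquad\mathbb EA^{-U}\le e^{-(1-1/A)p}\le A^{-p/A}.\tag{5}$$

Apply these conditionally, multiply, and use Markov's inequality. For $M$, use (4) with $\theta=\ln A$. ∎

**Lemma A.2 (Nested sets).** Fix $H_1\subseteq\dots\subseteq H_k$, and let $N(H)$ count how many of $n$ i.i.d. draws from $\mu$ lie in $H$. For $A>1$ and $a>0$,

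$$\Pr\big[\exists i:N(H_i)\ge An\mu(H_i)+a\big]\le A^{-a}.$$

*Proof.* Write $p_i=\mu(H_i)$. We may discard sets with $p_i=0$ or $Ap_i\ge1$, since they almost surely do not satisfy the inequality. Let $\mu'$ be the distribution that equals $A\mu$ on the largest remaining set and is proportional to $\mu$ elsewhere.

Reveal which draws lie in $H_1$, then which lie in $H_2$, and so on. The likelihood ratios of $\mu'$ to $\mu$ along this filtration are

$$\Lambda_i=A^{N(H_i)}\Big(\frac{1-Ap_i}{1-p_i}\Big)^{n-N(H_i)}.$$

They form a nonnegative martingale with mean 1. Writing $\operatorname{kl}$ for binary relative entropy,

$$\ln\Lambda_i=n\operatorname{kl}(Ap_i\|p_i)+\big(N(H_i)-Anp_i\big)\ln\frac{A(1-p_i)}{1-Ap_i}.$$

Thus $N(H_i)\ge Anp_i+a$ implies $\Lambda_i\ge A^a$. Ville's maximal inequality completes the proof. ∎

### A.2 Proofs for the audits

*Proof of Theorem 4.1.* Condition on $\bar h$ in round $j$ and apply Lemma A.2 to its level sets. Except with probability $\alpha/(j(j+1))$, all of them satisfy $N(H)<An\mu(H)+a$. This is the same as $\hat\Delta(H)<\Delta(H)$. Sum over $j$. ∎

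For power, we use the following observation about step 3. Given any proposal $h$, let $H^\star$ maximize $A^{-2}\mu(H)-\beta\mu^0(H)$ over its level sets. By Lemma A.1, $N(H^\star)\ge n\mu(H^\star)/A-b$ except with probability $A^{-b}$. On that event,

$$\max_H\hat\Delta(H)\ge A^{-2}\mu(h)-\beta\mu^0(h)-\frac{a+b}{An}.\tag{6}$$

*Proof of Theorem 4.2.* Let $b=\log_A(6/\delta)\ge1$, and fix $G$ with $\mu(G)=\epsilon$. Lemma A.1, applied forward with (F), backward with (B), and to $M$, shows that each of

$$\sum_kh_k(W_k)\le An\mu(\bar h)+b,\qquad\sum_kh_k(Z_k)\ge\frac mA\mu^0(\bar h)-b,\qquad\Phi(Z)\le Am\,s(m)+b$$

fails with probability at most $\delta/6$.

Extend the $n$ reports to an infinite i.i.d. sequence, and let $B$ be the number of heads. Then $W(G)$ is the smaller of the counts of $G$ among the first $n$ terms and among the first $B$ terms. Both counts are binomial with mean $n\epsilon$. Hence $\Phi(W)\ge n\epsilon/A-b$ except with probability $2\delta/6$.

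Substitute these bounds into (1), divide by $A^3n$, and use $A^4\beta n\le m\le A^4\beta n+1$. This gives

$$A^{-2}\mu(\bar h)-\beta\mu^0(\bar h)\ge A^{-4}\epsilon-A^2\beta s(\beta n)-\frac{4b+1}n.$$

We may assume $\beta s(\beta n)\le\epsilon$. Since $A^{-4}\ge1-4\eta$ and $A^2\le1+3\eta$, part 1 follows from (6).

For part 2, take $\delta=1/4$. Let $j_0$ be the first round with $n\ge n_\star$ and $(a+6b)/n\le\eta\epsilon$. Both conditions persist in later rounds, and $2^{j_0}$ is at most a constant times the stated bound. From round $j_0$ on, each round independently succeeds with probability at least $3/4$. Round $j$ uses $2^{j+1}$ reports, so

$$\mathbb ET\le\sum_{j\le j_0}2^{j+1}+\sum_{j>j_0}2^{j+1}4^{-(j-j_0)}=O(2^{j_0}).\qquad∎$$

*Proof of Theorem 4.5.* Let $\phi:\mathcal X^n\to[0,1]$ give the test's alarm probability. Put

$$a=\log_A(1/\alpha),\qquad b=\log_A100,\qquad K=\lceil4b+4A^2(a+b)\rceil+1.$$

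Let $F$ be the sum of $\phi$ over $K$ consecutive blocks of $n$ reports. It has unit sensitivity. Each block of a null stream is null given the earlier blocks, so $V_{A^3\beta}(F)\le K/4$.

Run the rule of Theorem 3.4 for $F$ with relative strength $A^3\beta$, and let $\bar g$ be its average proposal. Then apply steps 3 and 4 of Algorithm 1 to $\bar g$, using $Kn$ fresh reports. This audit is valid by Lemma A.2.

Suppose $\mathbb E_\mu\phi\ge3/4$. By Hoeffding's inequality, $F\ge K/2$ except with probability $e^{-K/8}<0.01$. By Lemma A.1, $\sum_tg_t(X_t)\le AKn\mu(\bar g)+b$ except with probability $0.01$. On these events Theorem 3.4 gives

$$A^{-2}\mu(\bar g)-\beta\mu^0(\bar g)\ge\frac{K/4-b}{A^3Kn}>\frac{a+b}{AKn}.$$

By (6), a set is flagged except with a further probability $0.01$. ∎

### A.3 Proof of Theorem 4.3

**Parameters.** Put

$$\zeta=\frac\eta{13},\qquad J=\Big\lceil\frac{\beta}{4\zeta^2(\beta-1)}\Big\rceil,\qquad\bar n=Jn,\qquad m=\big\lceil Cn\sqrt{\ln(1/\epsilon)}\big\rceil.$$

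Suppose first that $\beta s(m)\le\zeta\epsilon$. Take $\mu=\epsilon\nu+(1-\epsilon)\mu^0$ for any distribution $\nu$ on a group. Every set then has excess at most $\epsilon$, which proves the claim.

We may therefore assume that $\sigma:=\min\{s(m),\epsilon/\beta\}$ is at least $\zeta\epsilon/\beta$. Define

$$\ell=\lfloor(1-\zeta)m\sigma\rfloor,\qquad d=\lfloor\zeta\ell\rfloor,\qquad\lambda=\frac m{\ell-d},\qquad\kappa=\frac{\epsilon\bar n}\ell.$$

Since $\epsilon n\ge1$, we have $m\sigma\ge C\zeta\sqrt{\ln2}/\beta$. Take $C$ large enough that $m\sigma\ge2/\zeta^2$. Then $\ell\ge(1-2\zeta)m\sigma$, $d\ge\zeta\ell/2$, and

$$(1-3\zeta)\sigma\le\frac1\lambda\le\sigma,\qquad\lambda\epsilon\le\frac{2\beta}\zeta,\qquad\kappa\le\frac{2\beta J}{\zeta C\sqrt{\ln(1/\epsilon)}}.\tag{7}$$

Consequently, as $C\to\infty$,

$$\ell\to\infty,\qquad\kappa\to0,\qquad\kappa^2\ln(e\lambda)\to0,\tag{8}$$

at rates that depend only on $\beta$ and $\eta$.

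**The harmed types.** Draw $Z_1,\dots,Z_m$ from $\mu^0$. Since $\operatorname{Var}M\le\mathbb EM$, Chebyshev's inequality gives $\Pr[M\ge\ell]\ge1/2$. Condition on this event.

Choose a top group, and sample $\ell$ of its $M$ indices uniformly without replacement, in order. Let $Y=(Y_1,\dots,Y_\ell)$ be the corresponding types, and let $\nu_Y$ be their empirical distribution. The sequence $Y$ is exchangeable, and $\nu_Y$ is supported on a member of $\mathcal G$.

Let $p_k$ be the density of $(Y_1,\dots,Y_k)$ with respect to $(\mu^0)^k$. There are at most $m^k$ tuples of distinct indices. Given $Z$, each is chosen with probability at most $1/(\ell)_k$, where $(\ell)_k=\ell(\ell-1)\cdots(\ell-k+1)$. Hence $p_k\le2m^k/(\ell)_k$. Using $(\ell)_d\ge(\ell-d)^d$ and $(\ell-d)_j\ge((\ell-d)/e)^j$, we obtain

$$p_{d+j}\le2\lambda^d(e\lambda)^j\qquad\text{for }0\le j\le\ell-d.\tag{9}$$

Let $\Xi=\{\xi:0\le\xi\le\mu^0,\ \xi(\mathcal X)=\epsilon\}$. Our instances have the form

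$$\mu_{Y,\xi}=\mu^0-\xi+\epsilon\nu_Y,\qquad\xi\in\Xi.$$

Each is a probability distribution that gives some group a share of at least $\epsilon$.

**Lemma A.3 (The harmed types cannot be located).** Let $C$ be large enough in terms of $\beta$ and $\eta$, and let $\xi_Y\in\Xi$ depend arbitrarily on $Y$. Suppose that a randomized procedure sees $\bar n$ reports from $\mu_{Y,\xi_Y}$ and returns at most $e^{3\epsilon\bar n}$ sets. With probability at least $1-3\zeta$, including the randomness of $Y$, every returned set satisfies

$$\nu_Y(H)\le\lambda\mu^0(H)+5\zeta.$$

The overlap calculation below is a higher-moment relative of the proof of the spread lemma by Mossel et al. (2022).

*Proof.* We may fix the procedure's internal randomness.

*Step 1: remove the dependence of the background on $Y$.* Give each report an independent label. The label is $0$ with probability $1-\epsilon$, and each of $1,\dots,\ell$ with probability $\epsilon/\ell$. A report with label $i\ge1$ equals $Y_i$. A report with label $0$ is drawn from $(\mu^0-\xi_Y)/(1-\epsilon)$.

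Let $\widetilde\Pr$ denote the experiment in which label $0$ instead produces a draw from $\mu^0$. For every event $\mathcal E$,

$$\Pr[\mathcal E]\le(1-\epsilon)^{-\bar n}\,\widetilde\Pr[\mathcal E]\le e^{2\kappa\ell}\,\widetilde\Pr[\mathcal E].\tag{10}$$

*Step 2: condition on repetitions.* Let $R$ be the set of positions whose label is nonzero and occurs more than once. Equality of labels partitions $R$ into $k_2$ classes. Let $k_1$ be the number of nonzero labels that occur exactly once. The *pattern* $\Pi$ consists of $R$, its partition, and $k_1$.

We have $\mathbb Ek_1\le\kappa\ell$ and $\mathbb E|R|\le(\epsilon\bar n)^2/\ell=\kappa^2\ell$. Call the pattern *good* if

$$k_1\le\kappa\ell/\zeta\qquad\text{and}\qquad|R|\le\kappa^2\ell/\zeta.$$

This has probability at least $1-2\zeta$. By (8) we may assume $\kappa\le\zeta^2/2$. A good pattern then satisfies

$$k_1+k_2+d\le2\zeta\ell,\qquad|R|\le\bar n/2,\qquad\frac{k_1}{\bar n-|R|}\le\frac{2\epsilon}\zeta.$$

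Fix a good pattern and work under $\widetilde\Pr[\,\cdot\mid\Pi]$. The set $S$ of positions with an unrepeated nonzero label is a uniform $k_1$-subset of the complement of $R$.

Choose $d$ unused nonzero labels uniformly without replacement, and call their types $Y'$ the *probes*. Let $U$ list the types of the $k_2$ repeated classes, and let $X'$ list the reports outside $R$. Write $\mathbb E_0$ for expectation when all coordinates of $(U,X',Y')$ are independent draws from $\mu^0$. By exchangeability, the density of $(U,X',Y')$ with respect to this product measure is

$$L=\mathbb E_S\,p_{k_2+k_1+d}(U,X'_S,Y').$$

*Step 3: bound a moment of the density.* Let $q=\lceil1/\zeta\rceil$. Expand $L^q$ using independent copies $S_1,\dots,S_q$ of $S$, and put $O_i=S_i\cap(S_1\cup\dots\cup S_{i-1})$.

The coordinates in $S_q\setminus O_q$ occur only in the last factor. Integrating them out leaves a marginal density, which is at most $2\lambda^d(e\lambda)^{k_2+|O_q|}$ by (9). Replace it by this bound and repeat for factors $q-1,\dots,2$. The first factor integrates to 1. Therefore

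$$\mathbb E_0L^q\le\big(2\lambda^d(e\lambda)^{k_2}\big)^{q-1}\,\mathbb E\prod_{i=2}^q(e\lambda)^{|O_i|}.$$

A fixed set $O$ is contained in $S_i$ with probability at most $(2\epsilon/\zeta)^{|O|}$. The union of the earlier copies has at most $qk_1$ elements. Summing over its subsets and using (7),

$$\mathbb E\big[(e\lambda)^{|O_i|}\mid S_1,\dots,S_{i-1}\big]\le(1+2e\lambda\epsilon/\zeta)^{qk_1}\le K^{qk_1},\qquad K:=1+4e\beta/\zeta^2.$$

With $1/q'=1-1/q$, and norms taken under $\mathbb E_0$, we conclude that

$$\|L\|_q\le2\lambda^{d/q'}(e\lambda)^{k_2}K^{qk_1}.\tag{11}$$

*Step 4: test one returned set on the probes.* Let $H$ be the set in a fixed position of the returned list, padding the list with empty sets if necessary. Given $\Pi$, it is a function of $(U,X')$. Put $z=\lambda\mu^0(H)$ and $\mathcal B=\{\nu_Y(H)>z+5\zeta\}$.

On $\mathcal B$ we have $z<1$. Given $Y$, the labels, the reports and the earlier probes, each probe lies in $H$ with probability at least

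$$\frac{\ell\nu_Y(H)-k_1-k_2-d}{\ell}\ge z+3\zeta.$$

Define

$$\Gamma=\frac{\mathbf 1[z<1]\ \mathbf 1[\text{all probes lie in }H]}{(z+3\zeta)^d}.$$

Then $\widetilde\Pr[\mathcal B\mid\Pi]\le\mathbb E_0[L\Gamma]\le\|L\|_q\|\Gamma\|_{q'}$.

Under $\mathbb E_0$, given $(U,X')$, all probes lie in $H$ with probability $(z/\lambda)^d$. The weighted arithmetic–geometric mean inequality gives $z^{1/q'}\le z+1/q\le z+\zeta$. Thus

$$\|\Gamma\|_{q'}\le\lambda^{-d/q'}\sup_{0\le z\le1}\Big(\frac{z+\zeta}{z+3\zeta}\Big)^d\le\lambda^{-d/q'}e^{-\zeta d}.$$

Multiplying by (11) gives

$$\widetilde\Pr[\mathcal B\mid\Pi]\le2(e\lambda)^{k_2}K^{qk_1}e^{-\zeta d}.$$

*Step 5: combine the bounds.* Take a union bound over the at most $e^{3\kappa\ell}$ returned sets, and apply (10). The probability that the pattern is good and some returned set violates the claim is at most

$$2\exp\left(\ell\Big[5\kappa+\frac{\kappa^2\ln(e\lambda)}\zeta+\frac{q\kappa\ln K}\zeta-\frac{\zeta^2}2\Big]\right).$$

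By (8), for large $C$ this is at most $2e^{-\zeta^2\ell/4}\le\zeta$. Bad patterns contribute at most $2\zeta$. ∎

**Choosing the background.** Return to the procedure in the theorem, and add $\emptyset$ to each of its lists. Fix $Y$, and write $\Delta_\xi$ for excess under $\mu_{Y,\xi}$. Define

$$\Psi(\xi,\xi')=\mathbb E_{X_1,\dots,X_n\sim\mu_{Y,\xi}}\ \max_{H\in\mathcal L}\Delta_{\xi'}(H).$$

This function is continuous on $\Xi\times\Xi$ and convex in $\xi'$. By Kakutani's fixed point theorem, there is a $\xi_Y$ that minimizes $\Psi(\xi_Y,\cdot)$.

The value $\Psi_Y:=\Psi(\xi_Y,\xi_Y)\ge0$ is the procedure's performance on the instance $\mu_{Y,\xi_Y}$. It suffices to bound the average of $\Psi_Y$ over $Y$.

Consider randomized ways of selecting one set $H$ from $\mathcal L$, when reports come from $\mu_{Y,\xi_Y}$. The resulting functions $u(x)=\Pr[x\in H\mid Y]$ form a polytope. The value $\Psi(\xi_Y,\xi')$ is the maximum of $\Delta_{\xi'}(u)$ over this polytope. By the minimax theorem, some selection rule, which may depend on $Y$, satisfies

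$$\Psi_Y=\min_{\xi'\in\Xi}\Delta_{\xi'}(u)=\epsilon\nu_Y(u)-\max_{\xi'\in\Xi}\xi'(u)-(\beta-1)\mu^0(u).$$

Since $\Psi_Y\ge0$, this implies

$$\mu^0(u)\le\epsilon/(\beta-1).\tag{12}$$

By (3), $\max_{\xi'}\xi'(u)=\epsilon\tau+\mu^0(\psi)$, where $\psi=(u-\tau)_+$ for some $\tau\in[0,1]$. Using $\psi\le u\le\tau+\psi$, we get

$$\Psi_Y\le\epsilon\nu_Y(\psi)-\beta\mu^0(\psi).\tag{13}$$

**Approximating $\psi$ from reports.** Given $Y$, run the procedure and the selection rule on $J$ independent batches. Let $\hat u$ be the average indicator of the $J$ selected sets, and put $\hat\psi=(\hat u-\tau-\zeta)_+$.

At each type, $\hat u$ has conditional mean $u$ and variance at most $u/J$. Jensen's inequality and the bound $(y-\zeta)_+\le y^2/(4\zeta)$ give

$$\psi-\zeta\le\mathbb E[\hat\psi\mid Y]\le\psi+\frac u{4J\zeta}.$$

Together with (12), (13) and the choice of $J$, this yields

$$\Psi_Y\le\mathbb E\big[\epsilon\nu_Y(\hat\psi)-\beta\mu^0(\hat\psi)\mid Y\big]+2\zeta\epsilon.\tag{14}$$

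Form a list $\mathcal L^\star$ as follows. For every way of choosing one set from each of the $J$ lists, and every $i\in\{1,\dots,J\}$, include the set of types that lie in at least $i$ of the chosen sets. This list is computed from $\bar n$ reports without knowledge of $Y$. It contains $\emptyset$ and every level set of $\hat\psi$. Since $\epsilon n\ge1$, its size is at most $J(1+e^{\epsilon n})^J\le e^{3\epsilon\bar n}$.

Lemma A.3 therefore applies. By (7), $\beta/\lambda\le\epsilon$. So with probability at least $1-3\zeta$, every $H\in\mathcal L^\star$ satisfies

$$\epsilon\nu_Y(H)-\beta\mu^0(H)\le\Big(\epsilon-\frac\beta\lambda\Big)\nu_Y(H)+\frac{5\zeta\beta}\lambda\le\epsilon-\frac\beta\lambda+5\zeta\epsilon.$$

The left side is always at most $\epsilon$. Integrating over the level sets of $\hat\psi$, and using (14) and (7),

$$\mathbb E\,\Psi_Y\le\epsilon-\frac\beta\lambda+10\zeta\epsilon\le\epsilon-\beta\sigma+13\zeta\epsilon=\big(\epsilon-\beta s(m)\big)_++\eta\epsilon.$$

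Some value of $Y$ attains at most this average, which proves the theorem. ∎

### A.4 Proof of Proposition 4.4

Let $Q$ be a large integer, and put

$$\ell=\Big\lfloor\frac{\ln Q}{10}\Big\rfloor,\qquad\epsilon=\frac{32\beta}Q,\qquad n_1=\Big\lceil\frac{8\sqrt\ell}\epsilon\Big\rceil,\qquad n=2n_1,\qquad m=\Big\lfloor\frac{\ell Q}{64}\Big\rfloor.$$

Let $\mathcal X$ consist of $Q$ cells with $n_1$ types each, and let $\mu^0$ be uniform. A group is any set of at most $\ell$ types within one cell. As $Q\to\infty$, we have $m/n=\Theta(\sqrt{\ln(1/\epsilon)})$.

**The chance share is large.** A fixed cell receives at least $\ell$ of $m$ reference draws with probability at least

$$\binom m\ell Q^{-\ell}(1-1/Q)^m\ge65^{-\ell}e^{-\ell/32}\ge Q^{-1/2}.$$

Cell counts are negatively associated (Dubhashi and Ranjan, 1998). Hence all of them are below $\ell$ with probability at most $(1-Q^{-1/2})^Q\le1/2$. It follows that $s(m)\ge\ell/(2m)\ge\epsilon/\beta$.

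**A rule succeeds with $n$ reports.** Let $H_0$ be the set of types seen among the first $n_1$ reports. Call a cell a *candidate* if it contains a type seen at least twice among them. Select the candidate, if there is one, that receives the most of the next $n_1$ reports. Output its union $H$ with $H_0$.

Then $\beta\mu^0(H)\le2\beta/Q=\epsilon/16$. So it suffices to show that $\mathbb E\mu(H)\ge\epsilon/8$ whenever some group $G$ has $\mu(G)\ge\epsilon$. This is immediate if $\mathbb E\mu(H_0)\ge\epsilon/8$, so assume otherwise.

The expected number of repeated types is at most

$$\sum_xn_1\mu(x)\Pr[x\in H_0]=n_1\mathbb E\mu(H_0)<n_1\epsilon/8.$$

With probability at least $7/8$, there are therefore at most $n_1\epsilon$ candidates.

With probability $1-o(1)$, at least $4\sqrt\ell$ reports in the first batch lie in $G$. Among $k$ independent draws from any distribution on at most $\ell$ types, the probability of no repetition is at most $e^{-k(k-1)/(2\ell)}$. So for large $Q$, the cell of $G$ is a candidate with probability at least $7/8$.

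Condition on these two events. By Chernoff bounds, except with probability $(n_1\epsilon+1)e^{-\Omega(n_1\epsilon)}=o(1)$, the cell of $G$ receives more than $3n_1\epsilon/4$ reports in the second batch, and every candidate with share below $\epsilon/2$ receives fewer.

The selected cell thus has share at least $\epsilon/2$ with overall probability at least $1/2$. This gives $\mathbb E\mu(H)\ge\epsilon/4$, as required. ∎
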